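\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Privacy-preserving Stacking:\\ A Simpler Proof by One-dimensional Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao et al.\ showed that stacked logistic regression models, trained on groups of features, can share a single privacy budget whenever their regularizers are strongly convex. Existing proofs of such guarantees compare Jacobian determinants, and reach nonsmooth regularizers through smoothing and a limit theorem. In this paper, we give a proof that needs none of these steps. Adding one sample is undone by sliding the noise along a fixed direction, so privacy follows from a substitution in an integral over the real line. We also give a short proof of the accompanying sample complexity bound, using one sublevel set in place of a fast-rate theorem. For regularizers not centered at the origin, the published form of that bound needs a correction, which we supply.
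\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} limits what a trained model can reveal about any one person. For logistic regression, a standard way to achieve it is objective perturbation \cite{cms}, which adds a random linear term to the training objective. Yao et al.\ \cite{yao} combined this with stacking. Their algorithm, PST-F, trains one low-level model on each group of features, and then a high-level model on the resulting predictions. Their main theorem \cite[Theorem~4]{yao} says that PST-F is $\epsilon$-differentially private for all strongly convex regularizers. A companion result \cite[Theorem~5]{yao} bounds the number of samples that a low-level model needs.

Their privacy proof computes the density of the output from the Hessian of the objective. However, the theorem covers regularizers such as $\frac12\|\vw\|^2+\|\vw\|_1$. The output then equals $\vzero$ with positive probability, and has no density. The known route to the full statement is to prove the smooth case, mollify the regularizer, and pass to a limit \cite{kst}.

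In this paper, we work only with the noise. The noise vectors that give the same model with and without a sample differ by a multiple of that sample's feature vector. On each line in that direction, the correspondence is an increasing function of one variable, with slope close to $1$. One substitution then proves the theorem, for smooth and nonsmooth regularizers alike. For the learning guarantee, we show that convexity traps the private model in a sublevel set of the regularized expected loss. Neither proof uses a lemma of \cite{yao}, or any earlier result on differential privacy.

\medskip\noindent
\textbf{Notation.}
Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\sigma(t)=1/(1+e^{-t})$. Labels are $y\in\{-1,1\}$. The logistic loss of $\vw$ on $(\vx,y)$ is $\phi(\vz^\top\vw)$, where $\vz=y\vx$ and $\phi(t)=\log(1+e^{-t})$. Note that $|\phi'|\le1$ and $0\le\phi''\le\frac14$. A function $g$ is $\mu$-strongly convex if $g-\frac\mu2\|\cdot\|^2$ is convex. For measures, $Q\le cQ'$ means $Q(A)\le cQ'(A)$ for every Borel set $A$.

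\section{Related Works}

\subsection{Differential Privacy}

\begin{definition}[\cite{dmns}]
A randomized mechanism $M$ is $\epsilon$-differentially private if
$\Pr[M(\mD)\in A]\le e^\epsilon\Pr[M(\mD')\in A]$
whenever $A$ is a Borel set and $\mD'$ is obtained from $\mD$ by replacing one sample.
\end{definition}

\subsection{Privacy-preserving Logistic Regression (PLR)}

Chaudhuri et al.\ \cite{cms} proved that objective perturbation is private for twice differentiable regularizers. They change variables from the noise to the model, and bound a ratio of determinants through the eigenvalues of a rank-two matrix. Yao et al.\ adapt this calculation to each feature group. Kifer et al.\ \cite{kst} handle nonsmooth regularizers by smoothing and a successive approximation theorem, a route still followed in recent work \cite{cc}.

The shortest treatment of the determinants that we know is the one recorded by Watkins and Arora \cite{wa}. They apply the matrix determinant lemma to compare both Hessians with that of the shared samples. We also compare both data sets with their shared part, and obtain the same factor as they do. The fact that a sample's gradient has a fixed direction is used by Redberg et al.\ \cite{rkw} to control the ratio of noise densities. What we add is to carry out the entire change of variables along this direction. This removes the Hessians, the determinants and the approximation step together.

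\subsection{Learning Bounds for PLR}

The learning bounds in \cite{cms,yao} first compare the private model with the non-private one. They then invoke the fast-rate theorem of Sridharan et al.\ \cite{sss}, which rests on localized Rademacher complexities and peeling. We replace both steps by a classical convexity device, found in Hjort and Pollard \cite{hp} and in van de Geer's work on convex losses (see \cite{bvdg}). Only the textbook Rademacher estimate on a single ball is then needed.

\section{Privacy-preserving Ensemble}

\subsection{Privacy-preserving Stacking with Feature Partitioning}

Algorithm~\ref{alg} restates \cite[Algorithm~3]{yao}. PLR is the special case of steps 2--8 with $K=1$ and $q_1=1$.

\begin{algorithm}[ht]
\caption{PST-F \cite{yao}.}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE budget $\epsilon>0$; data $\mD$; feature groups of sizes $d_1,\dots,d_K$ with sum $d$; importances $q_k>0$ with sum $1$; regularizers $g_k$ with weights $\lambda_k>0$;
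\STATE split the samples into $\mD^l$, of size $n$, and $\mD^h$;
\STATE $\epsilon'=\epsilon-2\sum_k\log\big(1+\frac{q_k^2}{4n\lambda_k}\big)$;
\FOR{$k=1,\dots,K$}
\STATE scale the $k$th feature group of each sample so that $\|\vx_{(k)}\|\le q_k$;
\STATE if $\epsilon'>0$, set $\epsilon_k=\epsilon'$ and $\Delta_k=0$; otherwise, set $\epsilon_k=\frac\epsilon2$ and $\Delta_k=\frac{q_k^2}{4n(e^{\epsilon q_k/4}-1)}-\lambda_k$;
\STATE independently draw $\vb_k\in\R^{d_k}$ with density proportional to $e^{-\epsilon_k\|\vb\|/2}$;
\STATE $\vw_k^l=\arg\min_\vw\ \frac1n\sum_{(\vx,y)\in\mD^l}\phi(y\vx_{(k)}^\top\vw)+\frac1n\vb_k^\top\vw+\frac{\Delta_k}2\|\vw\|^2+\lambda_kg_k(\vw)$;
\ENDFOR
\STATE replace each $(\vx,y)\in\mD^h$ by $\big([\sigma(\vx_{(k)}^\top\vw_k^l)]_{k=1}^K,\,y\big)$, and run PLR with budget $\epsilon$ on these samples to get $\vw^h$;
\RETURN $\{\vw_k^l\}$ and $\vw^h$.
\end{algorithmic}
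\end{algorithm}

We have fixed two misprints: the sign of the exponent in step 6, and the subscript of $\Delta_k$ in step 7. As usual, the split, the groups and the parameters do not depend on the values of the samples, and scaling applies a fixed map to each sample. A group with $q_k=0$ carries no information about the data and is dropped. As in the appendix of \cite{yao}, regularizers, including the high-level one, are normalized to be $1$-strongly convex.

\medskip\noindent
\textbf{1). Privacy Guarantee.}
The following is the main theorem of \cite{yao}. No differentiability is assumed. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg} is $\epsilon$-differentially private for every choice of $1$-strongly convex regularizers.
\end{theorem}

\noindent
\textbf{2). Learning Performance Guarantee.}
Let the samples be i.i.d., and let $L_k(\vw)=\E\,\phi(y\vx_{(k)}^\top\vw)$ be the expected loss on the scaled $k$th group. The weights $\lambda_j$ are left implicit in the statement of \cite[Theorem~5]{yao}. We take the conditions on them from its proof.

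\begin{theorem}\label{thm:learn}
Fix $k$, $\epsilon_g>0$ and $\delta\in(0,1)$. Let $g_k=\frac12\|\cdot-\vu_k\|^2$, let $\vv_k$ be a reference model, and let $s_k>0$ satisfy $s_k\ge\|\vv_k-\vu_k\|$. Take $\lambda_k=\epsilon_g/s_k^2$, and $\lambda_j\ge q_j/(n\epsilon)$ for $j\ne k$. Write $a_k=q_ks_k$ and $\gamma=\log(2/\delta)$. If
\begin{equation}\label{eq:n}
n>\max\left(\frac{256\,a_k^2\gamma}{\epsilon_g^2},\ \frac{64\,(d_k+\gamma)a_k}{q_k\epsilon_g\epsilon},\ \frac{2a_k^2}{\epsilon_g\epsilon}\right),
\end{equation}
then $\Pr[L_k(\vw_k^l)\le L_k(\vv_k)+\epsilon_g]\ge1-\delta$.
\end{theorem}

The condition in \cite{yao}, written for groups of size $d_k=d/K$, is
\begin{equation}\label{eq:old}
n>C_1\max\left(\frac{a_k^2\log(1/\delta)}{\epsilon_g^2},\ \frac{d\log(d/(K\delta))\,a_k}{q_kK\epsilon_g\epsilon},\ \frac{a_k^2}{\epsilon_g\epsilon}\right).
\end{equation}
Since $d_k+\gamma\le3d_k\gamma$, it implies \eqref{eq:n} when $C_1=256\gamma/\log(1/\delta)$. This constant is at most $512$ for $\delta\le\frac12$. Thus, Theorem~\ref{thm:learn} recovers that bound, and improves $d_k\log(d_k/\delta)$ to $d_k+\log(2/\delta)$. The one difference is the definition of $a_k$.

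\begin{remark}\label{rem}
In \cite{yao}, $a_k=q_k\|\vv_k\|$ for every center $\vu_k$. That version follows from Theorem~\ref{thm:learn} when $\vu_k=\vzero$. It also follows whenever $\vv_k\neq\vzero$, with $C_1$ multiplied by $(1+\|\vu_k\|/\|\vv_k\|)^2$. In the remaining case $\vv_k=\vzero\ne\vu_k$, it can fail for every $C_1$ and every $\lambda_k$.
\end{remark}

\subsection{Application to Transfer Learning}

In the transfer method of \cite{yao}, $\vu_k$ is a model learned on a separate, independent source data set. Conditionally on that model, both theorems apply to the target data. Theorem~\ref{thm:learn} then quantifies the benefit of transfer: the number of target samples is governed by the distance from the reference model to the source model.

\section{Conclusion}

In this paper, we gave short proofs of the two guarantees for stacking with feature partitioning. Privacy reduces to a monotone substitution on a line, which needs no smoothness of the regularizer. The learning bound reduces to a deviation estimate on one ball, and depends on the distance between the reference model and the center of the regularizer.

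\begin{thebibliography}{99}

\bibitem{bvdg} P.~B\"uhlmann and S.~van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem{cms} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 12:1069--1109, 2011.

\bibitem{cc} D.~Cortild and C.~Cartis. Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, 2026.

\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{hp} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University, 1993.

\bibitem{kst} D.~Kifer, A.~Smith, and A.~Thakurta. Private convex empirical risk minimization and high-dimensional regression. In \emph{COLT}, 2012.

\bibitem{rkw} R.~Redberg, A.~Koskela, and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. In \emph{NeurIPS}, 2023. arXiv:2401.00583.

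\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{sss} K.~Sridharan, S.~Shalev-Shwartz, and N.~Srebro. Fast rates for regularized objectives. In \emph{NIPS}, 2008.

\bibitem{wa} A.~Watkins and R.~Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

\bibitem{yao} Q.~Yao, X.~Guo, J.~T. Kwok, W.-W. Tu, Y.~Chen, W.~Dai, and Q.~Yang. Privacy-preserving stacking with application to cross-organizational diabetes prediction. In \emph{IJCAI}, 2019. arXiv:1811.09491.

\end{thebibliography}

\appendix
\section{Proof}\label{app}

Recall that a $\mu$-strongly convex function $f:\R^m\to\R$ with $\mu>0$, smooth or not, has a unique minimizer $\vw^*$, and that
\begin{equation}\label{eq:growth}
f(\vw)\ge f(\vw^*)+\tfrac\mu2\|\vw-\vw^*\|^2\qquad\text{for all }\vw.
\end{equation}

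\subsection{Theorem~\ref{thm:priv}}

We first bound the effect of adding one sample $\vz$. Taking $\vz=\vzero$ amounts to leaving the sample out, since its loss is then constant.

\begin{lemma}\label{lem}
Let $H:\R^m\to\R$ be $\mu$-strongly convex, and let $\vb$ have density $h(\vb)\propto e^{-\beta\|\vb\|}$, where $\mu,\beta>0$. Let $Q_\vz$ be the law of
\[
W_\vz(\vb)=\arg\min_\vw\ H(\vw)+\phi(\vz^\top\vw)+\vb^\top\vw .
\]
If $\|\vz\|\le q$ and $\kappa=q^2/(4\mu)$, then
$e^{-\beta q}\,Q_\vzero\le Q_\vz\le e^{\beta q}(1+\kappa)\,Q_\vzero$.
\end{lemma}

\begin{proof}
Assume $\vz\ne\vzero$. Fix a line $\vb_t=\vb_0+t\vz$ with $\vb_0\perp\vz$, and put
\[
\vw_t=W_\vzero(\vb_t),\qquad \tau(t)=t-\phi'(\vz^\top\vw_t).
\]
The point $\vw_t$ minimizes $H(\vw)+\vb_t^\top\vw$. It also minimizes the convex function $\phi(\vz^\top\vw)-\phi'(\vz^\top\vw_t)\,\vz^\top\vw$, whose gradient vanishes there. Hence it minimizes their sum, which means that
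\begin{equation}\label{eq:slide}
W_\vz(\vb_{\tau(t)})=W_\vzero(\vb_t).
\end{equation}
For $r<t$, apply \eqref{eq:growth} to the problems defining $\vw_r$ and $\vw_t$, each at the other's minimizer, and add:
\[
\mu\|\vw_r-\vw_t\|^2\le(t-r)\,\vz^\top(\vw_r-\vw_t).
\]
By Cauchy--Schwarz, $0\le\vz^\top(\vw_r-\vw_t)\le q^2(t-r)/\mu$. As $0\le\phi''\le\frac14$, this gives
\[
t-r\le\tau(t)-\tau(r)\le(1+\kappa)(t-r).
\]
So $\tau$ is an increasing Lipschitz bijection of $\R$, with $1\le\tau'\le1+\kappa$ almost everywhere. For a Borel set $A$, substitute $r=\tau(t)$ and use \eqref{eq:slide}:
\[
\int_\R 1_A\big(W_\vz(\vb_r)\big)\,h(\vb_r)\,dr
=\int_\R 1_A\big(W_\vzero(\vb_t)\big)\,h(\vb_{\tau(t)})\,\tau'(t)\,dt .
\]
Since $|\phi'|\le1$, we have $\|\vb_{\tau(t)}-\vb_t\|\le q$. Thus $h(\vb_{\tau(t)})\tau'(t)$ lies between $e^{-\beta q}h(\vb_t)$ and $e^{\beta q}(1+\kappa)h(\vb_t)$. Integrating over $\vb_0\perp\vz$ proves the lemma.
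\end{proof}

It remains to add up the budget, which we do as in \cite{yao}.

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Suppose first that the replaced sample is in $\mD^l$, and let $\vz,\vz'$ be its two values of $y\vx_{(k)}$. Let $H$ be $n$ times the objective in step 7, without that sample's loss and without the noise term. It is strongly convex with $\mu_k=n(\lambda_k+\Delta_k)>0$, whatever the sign of $\Delta_k$. With $\beta=\epsilon_k/2$ and $\kappa_k=q_k^2/(4\mu_k)$, the two sides of Lemma~\ref{lem} give
\[
Q_\vz\le e^{\epsilon_kq_k}(1+\kappa_k)\,Q_{\vz'} .
\]
The noise vectors are independent, so the joint law of $\{\vw_k^l\}$ changes by a factor of at most $\prod_ke^{\epsilon_kq_k}(1+\kappa_k)$. If $\epsilon'>0$, this is at most $e^{\epsilon'}\prod_k(1+\kappa_k)^2=e^\epsilon$. Otherwise $1+\kappa_k=e^{\epsilon q_k/4}$, and the product is $e^{3\epsilon/4}$. The conditional law of $\vw^h$ given $\{\vw_k^l\}$ does not change, so the factor $e^\epsilon$ holds for the whole output.

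Suppose next that the replaced sample is in $\mD^h$. The law of $\{\vw_k^l\}$ does not change. Given these models, the input to PLR in step 9 changes in at most one sample. By the bound just proved, with $K=1$, the conditional law of $\vw^h$ changes by a factor of at most $e^\epsilon$. Integrating over $\{\vw_k^l\}$ completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:learn}}

We use three textbook inequalities \cite[Chapter~26]{ssbd}. Here $\vz,\vz_1,\dots,\vz_n$ are i.i.d., and $\xi_1,\dots,\xi_n$ are independent uniform signs.
\begin{itemize}
\item \emph{Symmetrization.} For a uniformly bounded, separable class of functions $f$,
$\E\sup_f\big[\E f(\vz)-\frac1n\sum_if(\vz_i)\big]\le\frac2n\E\sup_f\sum_i\xi_if(\vz_i)$.
\item \emph{Contraction.} For a bounded set $T\subset\R^n$ and $1$-Lipschitz functions $\psi_i$,
$\E\sup_{\mathbf t\in T}\sum_i\xi_i\psi_i(t_i)\le\E\sup_{\mathbf t\in T}\sum_i\xi_it_i$.
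\item \emph{McDiarmid's inequality.} If replacing one $\vz_i$ changes $Z(\vz_1,\dots,\vz_n)$ by at most $c$, then
$\Pr[Z>\E Z+c\sqrt{n\gamma/2}\,]\le e^{-\gamma}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We drop the index $k$ from $L,\lambda,s,q,a,\vu,\vv$ and $\vb$. Let $\vz_1,\dots,\vz_n$ be the values of $y\vx_{(k)}$ in $\mD^l$, so that $\|\vz_i\|\le q$. Let $\vw^*$ minimize $F(\vw)=L(\vw)+\frac\lambda2\|\vw-\vu\|^2$, and put
\[
S=\{\vw:\ F(\vw)\le F(\vw^*)+\epsilon_g/2\}.
\]
As $\lambda s^2=\epsilon_g$, every $\vw\in S$ satisfies $L(\vw)\le F(\vv)+\epsilon_g/2\le L(\vv)+\epsilon_g$. It therefore suffices to show that $\vw_k^l\in S$ with probability at least $1-\delta$. By \eqref{eq:growth}, $S$ lies in the ball of radius $s$ about $\vw^*$.

\smallskip\noindent
\emph{Sampling error.}
Let $f_\vw(\vz)=\phi(\vz^\top\vw)-\phi(\vz^\top\vw^*)$, and
\[
Z=\sup_{\vw\in S}\Big[\E f_\vw(\vz)-\frac1n\sum_if_\vw(\vz_i)\Big].
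\]
Symmetrization and contraction give
\[
\E Z\le\frac2n\,\E\sup_{\vw\in S}\sum_i\xi_i\vz_i^\top(\vw-\vw^*)
\le\frac{2s}n\,\E\Big\|\sum_i\xi_i\vz_i\Big\|\le\frac{2a}{\sqrt n}.
\]
Since $|f_\vw|\le a$ for $\vw\in S$, McDiarmid's inequality applies with $c=2a/n$. Using $\gamma\ge\log2$ and \eqref{eq:n}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:Z}
Z\le a\big(2+\sqrt{2\gamma}\big)/\sqrt n\le4a\sqrt{\gamma/n}<\epsilon_g/4 .
\end{equation}

\smallskip\noindent
\emph{Noise.}
By $\log(1+x)\le x$, the choice of the $\lambda_j$, and \eqref{eq:n},
\[
\epsilon'\ge\epsilon-\sum_j\frac{q_j^2}{2n\lambda_j}\ge\epsilon-\frac\epsilon2-\frac{a^2}{2n\epsilon_g}>\frac\epsilon4 .
\]
Hence $\Delta_k=0$, and $\vb$ has density proportional to $e^{-\beta\|\vb\|}$ with $\beta>\epsilon/8$. Rescaling the integral gives $\E e^{\beta\|\vb\|/2}=2^{d_k}$. By Markov's inequality, $\|\vb\|\le2(d_k+\gamma)/\beta$ with probability at least $1-\delta/2$. In that case,
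\begin{equation}\label{eq:b}
\frac{s\|\vb\|}n\le\frac{16s(d_k+\gamma)}{n\epsilon}<\frac{\epsilon_g}4 .
\end{equation}

\smallskip\noindent
\emph{Convexity.}
Assume \eqref{eq:Z} and \eqref{eq:b}, and let $J$ be the objective in step 7. If $\vw_k^l\notin S$, the segment from $\vw^*$ to $\vw_k^l$ contains a point $\vw$ with $F(\vw)=F(\vw^*)+\epsilon_g/2$. As $J$ is convex and is minimized at $\vw_k^l$,
\[
0\ \ge\ J(\vw)-J(\vw^*)\ \ge\ F(\vw)-F(\vw^*)-Z-\frac{s\|\vb\|}n\ >\ 0,
\]
a contradiction.
\end{proof}

\subsection{Remark~\ref{rem}}

\begin{proof}
If $\vv_k\ne\vzero$, apply Theorem~\ref{thm:learn} with $s_k=\|\vv_k\|+\|\vu_k\|$. If $\vv_k=\vu_k=\vzero$, take $s_k$ small enough that \eqref{eq:n} holds.

For the last claim, let $K=d=n=1$, $\epsilon=1$, $\epsilon_g=\delta=0.1$, $u_1=1$ and $v_1=0$. With $a_1=q_1|v_1|=0$, condition \eqref{eq:old} holds for every $C_1$. Let $x=1$, and let $y$ be a uniform sign. Then $L_1(w)-L_1(0)=\log\cosh(w/2)$, which exceeds $0.1$ for $w\ge1$. For every $\lambda_1>0$, we have $\Delta_1<1$ and $\epsilon_1\le1$. The derivative of the objective at $w=1$ is therefore less than $b_1+2$. So $w_1^l>1$ whenever $b_1<-2$, an event of probability $\frac12e^{-\epsilon_1}\ge\frac1{2e}>\delta$.
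\end{proof}

\end{document}
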